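\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Distribution of the Interface Eigenvalues in Fast Fourier Transform Based Homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the asymptotic distribution of the eigenvalues which govern the Conjugate Gradient solution of the Moulinec--Suquet system. The grid has $N^d$ nodes, $d\ge2$, and the medium consists of finitely many, possibly anisotropic, phases with resolved interfaces, such as separated convex inclusions. We prove a trace formula with an explicit second term of order $N^{d-1}\log N$. This term counts the eigenvalues lying between the conductivities of the phases, of which a finite element discretization has only $O(N^{d-1})$. For two isotropic phases with non-vanishing volume fractions, their limiting density does not depend on the microstructure. For such media and a white-noise initial error, the Conjugate Gradient method follows a universal convergence curve as $N\to\infty$. To first order, it then eventually damps incompatible perturbations if the reference conductivity is below the sum of the two phase conductivities, and amplifies them if it is above.
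\end{abstract}

\section{Introduction}

The Fast Fourier Transform based method of Moulinec and Suquet~\cite{MS} is a standard tool for computing the effective properties of materials from voxel images. Vond\v{r}ejc, Zeman and Marek~\cite{VZM} explained why its non-symmetric linear system can be solved by the Conjugate Gradient (CG) method. The corrections stay in a subspace of compatible fields, where the system matrix is a multiple of a symmetric positive-definite matrix $\T$ that does not involve the reference medium. The behavior of the solver is therefore governed by the spectrum of $\T$. Most of this spectrum sits at the conductivities of the phases. We ask about the rest: how many eigenvalues lie \emph{between} these conductivities, and how are they distributed?

The answer is known for two neighboring problems. For the continuous problem with two isotropic phases and a smooth interface, such eigenvalues can accumulate only at the midpoint of the gap, see e.g.~\cite{BDT}. For finite elements, the bounds of~\cite{GMNS,LPZ} leave at most one of them per interface node, hence $O(N^{d-1})$ in total. These bounds rest on locally supported basis functions and do not apply to trigonometric polynomials. For the Moulinec--Suquet matrix, the spectrum is enclosed by the extreme conductivities. It has been computed numerically in~\cite{MVZ}, and studied for laminates in~\cite{BMS} and in connection with the eigenstates of composites in~\cite{BM}. To our knowledge, its asymptotic distribution between the phases has not been described.

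We show that for resolved interfaces the count exceeds the finite element bound by a logarithm, and we give the limiting density. The cause is the jump of the truncated Green operator at the Nyquist frequencies, a feature already discussed in connection with ringing artifacts~\cite{Leute}. Jumps in both space and frequency are known to produce logarithmic terms in trace asymptotics~\cite{LW,Widom,Basor,Sobolev}, a phenomenon called the enhanced area law in quantum physics~\cite{GK}. The closest result is the formula of Bollmann and M\"uller~\cite{BoMu} for matrix-valued symbols on $\mathbb{R}^d$ truncated to a domain. Our coefficient has the form which these works suggest, and we follow their general plan of localization, reduction to one dimension and polynomial approximation. Their theorems do not cover $\T$, however: the grid is finite and periodic, the symbol is singular at the origin, and the coefficient jumps between several non-commuting tensors. We give a direct proof, whose only asymptotic input is a classical formula for one Toeplitz matrix.

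The setting is fixed in Section~\ref{sec:setting} and the trace formula is proved in Section~\ref{sec:main}. Its consequences for the CG method are derived in Section~\ref{sec:cg}, illustrated in Section~\ref{sec:example} and summarized in Section~\ref{sec:concl}.

Vectors and tensors in $\mathbb{R}^d$ are set in bold, and $\bs a_\alpha$, $\alpha=1,\dots,d$, are the coordinate unit vectors. Sans-serif letters denote vector fields on the grid and matrices acting on them. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $[A,B]=AB-BA$. Constants $c,C>0$ do not depend on $N$. Finally,
$$
\Lambda=N^{d-1}\log N,\qquad Q=[-\tfrac12,\tfrac12]^d,\qquad F=[-\tfrac12,\tfrac12]^{d-1}.
$$

\section{Problem setting}\label{sec:setting}

Let $d\ge2$. On the periodic cell $(-\frac12,\frac12)^d$ we seek an electric field with
$$
\nabla\times\bs e=\bs0,\qquad \nabla\cdot(\bs L\bs e)=0,\qquad \langle\bs e\rangle=\bs e^0 .
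$$
The conductivity $\bs L$ takes finitely many values $\bs L_1,\dots,\bs L_r$, which are real, symmetric and positive definite. We denote by $\Sigma$ the union of the intervals $[\min\spec\bs L_i,\max\spec\bs L_i]$.

\subsection{Discretization}

The cell carries a periodic grid with $N$ nodes in each direction, indexed by $\bs x\in(\mathbb{Z}/N)^d$. Let $\chi_i$ be the indicator of the nodes in phase $i$, let $\phi_i$ be their fraction, and put $\LL=\sum_i\chi_i\bs L_i$. Frequencies $\bs k\in\mathbb{Z}^d$ range over $-N/2<k_\alpha\le N/2$. A function $b$ on $Q$ is identified with the operator which multiplies the $\bs k$-th discrete Fourier coefficient by $b[\bs k]=b(\bs k/N)$. Let $\PP$ be the operator so obtained from
$$
\bs p(\bs\xi)=\bs n(\bs\xi)\otimes\bs n(\bs\xi),\qquad \bs n(\bs\xi)=\bs\xi/|\bs\xi|,\qquad \bs p(\bs0)=\bs 0 .
$$
With the reference conductivity $\lambda>0$, the Moulinec--Suquet system is
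\begin{equation}\label{eq:system}
(\II+\BB)\ee=\ee^0,\qquad \BB=\PP(\LL/\lambda-\II).
\end{equation}
As shown in~\cite{VZM}, see also~\cite{VZM2}, $\PP$ is an orthogonal projection. Its range $\cE$ has dimension $N^d-1$, and $\ee\in\ee^0+\cE$. The restriction of $\II+\BB$ to $\cE$ is $\T/\lambda$, where
$$
\T=\PP\LL\PP|_{\cE}.
$$
For even $N$ the matrix $\PP$ is complex, so in Section~\ref{sec:main} we work over $\mathbb{C}$.

\subsection{Resolved microstructures}

A \emph{bond} of direction $\alpha$ and type $(i,j)$, $i\ne j$, is a pair of nodes $\bs x$, $\bs x+\bs a_\alpha$ lying in the phases $i$ and $j$, respectively. It belongs to the grid line through these nodes. Let $\nu_\alpha^{ij}$ be the number of such bonds, $\nu_\alpha=\sum_{i\neq j}\nu_\alpha^{ij}$ and $\nu=\sum_\alpha\nu_\alpha$.

\begin{definition}\label{def:resolved}
Let $\nu(\varepsilon)$ be the total number of bonds on those grid lines which carry two bonds less than $\varepsilon N$ apart. A sequence of microstructures, $N\to\infty$, is \emph{resolved} if
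$$
\nu=O(N^{d-1})\qquad\text{and}\qquad \lim_{\varepsilon\to0}\limsup_{N\to\infty}N^{1-d}\nu(\varepsilon)=0 .
$$
\end{definition}

\begin{remark}\label{rem:convex}
Refinements of a fixed voxel image are resolved. So are the samplings of finitely many disjoint compact convex bodies inside the cell. Indeed, each line then carries a bounded number of bonds, and for small $\varepsilon$ and large $N$ two close bonds come from a chord shorter than $2\varepsilon$. In the projection of a body along $\bs a_\alpha$, such chords fill a difference of two convex sets, whose measure tends to zero with $\varepsilon$. Moreover, $N^{1-d}\nu_\alpha$ tends to twice the sum of the projected areas.
\end{remark}

From now on the microstructures are assumed to be resolved.

\section{Distribution of the eigenvalues}\label{sec:main}

The powers of $\T$ expand into alternating products of indicators and Fourier multipliers. We first evaluate the traces of such products on scalar grid functions.

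\begin{definition}
A \emph{symbol} is a bounded function $b:Q\to\mathbb{R}$ with
$$
|b(\bs\xi)-b(\bs\xi')|\le C|\bs\xi-\bs\xi'|/|\bs\xi|\qquad\text{for all }\bs\xi\ne\bs0\text{ and }\bs\xi'.
$$
Its values on the faces $\xi_\alpha=\pm\frac12$ are denoted by $b^{\alpha,\pm}(\bs\eta)$, $\bs\eta\in F$, and
$$
J(b)^2=\sum_\alpha\int_F|b^{\alpha,+}-b^{\alpha,-}|^2\dd\bs\eta .
$$
A symbol is \emph{regular} if it is Lipschitz and $J(b)=0$. Further, $\Pi^\alpha_+$ is the projection onto the frequencies with $1\le k_\alpha\le K:=\lfloor N/2\rfloor$, and $\Pi^\alpha_-=1-\Pi^\alpha_+$.
\end{definition}

Symbols form an algebra, which contains the entries of $\bs p$.

\begin{lemma}\label{lem:comm}
We have $\|[\chi_i,\Pi^\alpha_\pm]\|_2^2\le C\nu\log N$, also when $d=1$. For a symbol $b$,
$$
\|[\chi_i,b]\|_2^2\le\nu\,\bigl(J(b)^2\log N+C_b\bigr).
$$
\end{lemma}

\begin{proof}
Shifting by one node at a time gives, for $|z_\alpha|\le N/2$,
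\begin{equation}\label{eq:shift}
\#\{\bs x:\chi_i(\bs x+\bs z)\ne\chi_i(\bs x)\}\le\sum_\alpha\nu_\alpha|z_\alpha| .
\end{equation}
If $\check b$ is the convolution kernel of a multiplier $b$, it follows that $\|[\chi_i,b]\|_2^2\le\nu\sum_\alpha\sum_{\bs z}|z_\alpha||\check b(\bs z)|^2$. For $1\le|z|\le N/2$ we have
$$
|z|\le\frac N4\sum_{1\le h\le N/2}h^{-2}|e^{2\pi\im hz/N}-1|^2,
$$
because each term with $h\le N/(2|z|)$ is at least $16z^2/N^2$. By Parseval's identity, with frequencies taken modulo $N$,
\begin{equation}\label{eq:modulus}
\|[\chi_i,b]\|_2^2\le\frac\nu4\sum_\alpha\sum_{1\le h\le N/2}\frac{N^{1-d}}{h^2}\sum_{\bs k}\bigl|b[\bs k+h\bs a_\alpha]-b[\bs k]\bigr|^2 .
\end{equation}
For $\Pi^\alpha_\pm$ the innermost sum is at most $2hN^{d-1}$, which gives the first claim.

Let $b$ be a symbol. If $k_\alpha+h\le N/2$, the summand is at most $C\min(1,h/|\bs k|)^{3/2}$. As $d\ge2$, these terms add up to $O(N^d(h/N)^{3/2})$. For the other $hN^{d-1}$ frequencies, the two points lie within $h/N$ of opposite faces. Their terms add up to at most
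$$
2hN^{d-1}\Bigl(\int_F|b^{\alpha,+}-b^{\alpha,-}|^2\dd\bs\eta+C/N+Ch^2/N^2\Bigr).
$$
Inserting both bounds into~\eqref{eq:modulus} gives the second claim. \qed
\end{proof}

Fix phase indices $i_1,\dots,i_m$, \emph{not all equal}, and put
$$
W(b_1,\dots,b_m)=\operatorname{Re}\tr\bigl(\chi_{i_1}b_1\chi_{i_2}b_2\cdots\chi_{i_m}b_m\bigr).
$$
A position $s$ is a \emph{transition} if $i_s\ne i_{s+1}$, where $i_{m+1}=i_1$. There are at least two transitions.

\begin{lemma}\label{lem:move}
\emph{(a)} If $s\ne s'$ are transitions, then
$$
|W(b_1,\dots,b_m)|\le\|[\chi_{i_s},b_s]\|_2\,\|[\chi_{i_{s'}},b_{s'}]\|_2\prod_{l\ne s,s'}\|b_l\| .
$$
\emph{(b)} Let each $b_l$ be a product of symbols and projections $\Pi^\alpha_\pm$, and let $\psi$ be a regular symbol. Then $W(b_1,\dots,\psi b_s,\dots,b_m)$ is independent of $s$ up to $o(\Lambda)$.
\end{lemma}

\begin{proof}
Part (a) follows from $\chi_ib\chi_j=\chi_i[\chi_i,b]\chi_j$ for $i\ne j$.

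In (b), moving $\psi$ across $\chi=\chi_{i_s}$ changes the trace by $\pm\tr([\psi,\chi]R)$, where $R=b_s\chi_{i_{s+1}}\cdots\chi_{i_{s-1}}b_{s-1}$. Since $[\psi,\chi]=\chi[\psi,\chi]+[\psi,\chi]\chi$, we may replace $R$ by $R\chi+\chi R$. Each of these two products contains all $m$ indicators, hence two consecutive different ones. By Lemma~\ref{lem:comm} and the Leibniz rule, its Frobenius norm is $O(\Lambda^{1/2})$, whereas $\|[\psi,\chi]\|_2=o(\Lambda^{1/2})$. \qed
\end{proof}

The limit of $W$ is expressed through $2\times2$ projections. For $0\le t\le1$ let
$$
E_+=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad E_-=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
X(t)=\begin{pmatrix}t&\sqrt{t(1-t)}\\ \sqrt{t(1-t)}&1-t\end{pmatrix}.
$$
Given $i\neq j$, put $X^{ij}_i=X(t)$, $X_j^{ij}=1-X(t)$, and $X_l^{ij}=0$ for all other $l$. For $\sigma\in\{+,-\}^m$ define
$$
w^{ij}_\sigma(t)=\tr\bigl(X^{ij}_{i_1}E_{\sigma_1}\cdots X^{ij}_{i_m}E_{\sigma_m}\bigr),\qquad
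c^{ij}_\sigma=\frac1{4\pi^2}\int_0^1\frac{w^{ij}_\sigma(t)}{t(1-t)}\dd t .
$$
The function $w^{ij}_\sigma$ is a polynomial, as off-diagonal entries occur an even number of times. It vanishes at $t=0$ and $t=1$, where all the factors commute.

We shall use the following case of Basor's trace formula~\cite{Basor}, the discrete counterpart of~\cite{LW}. Let $S_K$ be the $K\times K$ matrix with entries $\sin(\pi z/2)/(\pi z)$, where $z$ is the difference of the row and column indices and the diagonal entries are $\frac12$. For any polynomial $w$ with $w(0)=w(1)=0$,
\begin{equation}\label{eq:basor}
\tr w(S_K)=\frac{\log K}{\pi^2}\int_0^1\frac{w(t)}{t(1-t)}\dd t+o(\log K).
\end{equation}

\begin{lemma}\label{lem:line}
$\displaystyle W(\Pi^\alpha_{\sigma_1},\dots,\Pi^\alpha_{\sigma_m})=2\log N\sum_{i\ne j}\nu^{ij}_\alpha c^{ij}_\sigma+o(\Lambda)$.
\end{lemma}

\begin{proof}
All factors act separately on the grid lines of direction $\alpha$, so $W$ is a sum of $N^{d-1}$ one-dimensional traces. We drop the index $\alpha$. By Lemmas~\ref{lem:comm} and~\ref{lem:move}(a), a line contributes at most $C\log N$ times its number of bonds. In view of Definition~\ref{def:resolved}, we may therefore fix $\varepsilon<\frac14$ and consider only lines whose bonds are at least $\varepsilon N$ apart. We show that each bond of type $(i,j)$ on such a line contributes $2c^{ij}_\sigma\log N$, with an error $o(\log N)$ uniform over these lines.

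\emph{Step 1: a model line.} Let phase $i$ occupy $K$ consecutive nodes and phase $j$ the others. The two projections $\Pi_+$ and $\chi_i$ decompose into common blocks of size one and two~\cite{Halmos}. Blocks of size one contribute nothing. Those of size two are $E_+$ and $X(t)$, where $t$ runs over the eigenvalues of $\chi_i\Pi_+\chi_i$ in $(0,1)$. The contribution of the line is thus $\tr w^{ij}_\sigma(\chi_i\Pi_+\chi_i)$.

Up to a diagonal unitary similarity, the non-zero $K\times K$ block of $\chi_i\Pi_+\chi_i$ has the entries
$$
\frac{\sin(\pi Kz/N)}{N\sin(\pi z/N)}=\frac{\sin(\pi z/2)}{\pi z}+\frac1N\operatorname{Im}\bigl(e^{\im\pi z/2}g(z/N)\bigr),\qquad
g(y)=\frac{e^{-\im\pi\varsigma y}}{\sin\pi y}-\frac1{\pi y},
$$
where $\varsigma=N/2-K\in\{0,\frac12\}$. The function $g$ is smooth on $[-\frac12,\frac12]$. Extend it to a smooth $2$-periodic function and expand it in a Fourier series. This represents the last term by a series of rank-one matrices whose trace norms have a bounded sum. By~\eqref{eq:basor}, the model line contributes $4c^{ij}_\sigma\log N+o(\log N)$.

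\emph{Step 2: localization.} A \emph{cut-off} is a real function $\varphi$ on the line with $|\varphi|\le1$ and Lipschitz constant at most $C_\varepsilon/N$. Put
$$
V(\varphi)=\operatorname{Re}\tr\bigl(\varphi\,\chi_{i_1}\Pi_{\sigma_1}\cdots\chi_{i_m}\Pi_{\sigma_m}\bigr).
$$
The off-diagonal entries of $\Pi_\pm$ are bounded by $C$ over the distance of the nodes, so $\|[\varphi,\Pi_\pm]\|_2=O(1)$. A cut-off can therefore be moved across any $\Pi_{\sigma_s}$ at the cost $O(\sqrt{\log N})$, since a transition remains at another position.

For each bond take a cut-off $\varphi$, a fixed function of the distance from its midpoint, equal to one up to the distance $\varepsilon N/8$ and to zero beyond $\varepsilon N/4$. Let $\varphi_0$ be one minus the sum of these cut-offs. Then each $\varphi_0\chi_l$ is a cut-off too, so that $\varphi_0\chi_l\Pi_\pm\chi_{l'}=[\varphi_0\chi_l,\Pi_\pm]\chi_{l'}$ has a bounded Frobenius norm for $l\ne l'$. Moving $\varphi_0$ to a transition gives $V(\varphi_0)=O(\sqrt{\log N})$.

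For the cut-off $\varphi$ of a bond, write $\varphi=\varphi\tilde\varphi^m$ with a cut-off $\tilde\varphi$ vanishing beyond the distance $\varepsilon N/3$. Move one factor $\tilde\varphi$ next to each indicator. This shows that, up to $O(\sqrt{\log N})$, the value $V(\varphi)$ depends only on the type of the bond. It can thus be computed on the model line. There, a reflection combined with complex conjugation preserves $\Pi_\pm$ and both phases, conjugates the trace, and exchanges the two bonds. Each bond therefore contributes one half of the value found in Step~1. \qed
\end{proof}

\begin{lemma}\label{lem:word}
For symbols $b_1,\dots,b_m$,
$$
W(b_1,\dots,b_m)=\log N\sum_\alpha\sum_{i\ne j}\nu^{ij}_\alpha\sum_\sigma c^{ij}_\sigma\int_F\prod_{s=1}^mb_s^{\alpha,\sigma_s}\dd\bs\eta+o(\Lambda).
$$
\end{lemma}

\begin{proof}
\emph{Step 1: one pair of faces at a time.} Fix a small $\varepsilon>0$. Take even Lipschitz functions $\vartheta,\zeta:[-\frac12,\frac12]\to[0,1]$ such that $\vartheta(y)=0$ for $|y|\le\frac14$, $\vartheta(\frac12)=1$, $\zeta(y)=1$ for $|y|\le\frac12-2\varepsilon$, and $\zeta(y)=0$ for $|y|\ge\frac12-\varepsilon$. The symbols
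$$
\psi_\alpha(\bs\xi)=\vartheta(\xi_\alpha)\prod_{\beta\ne\alpha}\zeta(\xi_\beta),\qquad\psi_0=1-\sum_\alpha\psi_\alpha
$$
are regular. On $\partial Q$ we have $0\le\psi_0\le1$, and $\psi_0=0$ outside a set of measure $O(\varepsilon)$. Hence $J(\psi_0b_s)^2\le C\varepsilon$. Moving $\psi_0$ to a transition, Lemmas~\ref{lem:comm} and~\ref{lem:move} give
$$
|W(\psi_0b_1,b_2,\dots,b_m)|\le C\sqrt\varepsilon\,\Lambda+o(\Lambda),
$$
with $C$ independent of $\varepsilon$.

\emph{Step 2: reduction to projections.} Fix $\alpha$ and write $\bs\xi=(y,\bs\eta)$ with $y=\xi_\alpha$. Choose a Lipschitz function $\tilde\psi$, even in $y$, which equals one on the support of $\psi_\alpha$ and vanishes near $y=0$ and near $\partial F$. It is a regular symbol, and
$$
\tilde\psi b_s=g_{s,+}\Pi^\alpha_++g_{s,-}\Pi^\alpha_-,\qquad g_{s,\pm}(y,\bs\eta)=(\tilde\psi b_s)(\pm|y|,\bs\eta),
$$
with regular $g_{s,\pm}$. Using Lemma~\ref{lem:move}(b), distribute the factors of $\psi_\alpha=\psi_\alpha\tilde\psi^m$ over all positions, expand, and collect the regular symbols in the first position. The result is
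$$
W(\psi_\alpha b_1,b_2,\dots,b_m)=\sum_\sigma W(g_\sigma\Pi^\alpha_{\sigma_1},\Pi^\alpha_{\sigma_2},\dots,\Pi^\alpha_{\sigma_m})+o(\Lambda),
$$
where $g_\sigma=\psi_\alpha\prod_sg_{s,\sigma_s}$.

All factors except $g_\sigma$ are block-diagonal with respect to the grid lines of direction $\alpha$, so only the diagonal blocks of $g_\sigma$ enter the trace. These are one-dimensional multipliers, obtained by averaging $g_\sigma$ over the transversal frequencies. They differ by $O(1/N)$ from $\bar g(y)=\int_Fg_\sigma(y,\bs\eta)\dd\bs\eta$. We may thus replace $g_\sigma$ by $\bar g$ at the cost $O(N^{d-1})$. Note that
$$
\bar g(0)=0,\qquad\bar g(\pm\tfrac12)=\int_F\prod_sb_s^{\alpha,\sigma_s}\dd\bs\eta+O(\varepsilon).
$$

\emph{Step 3: separating the two jumps of $\Pi^\alpha_\pm$.} Write
$$
\bar g(y)=\tfrac12\bar g(\tfrac12)\,(1-\cos2\pi y)+g_0(y).
$$
Since $g_0$ vanishes at $0$ and $\pm\frac12$, the products $g_0\Pi^\alpha_\pm$ are regular symbols. Moving $g_0$ to a transition shows that it contributes $o(\Lambda)$.

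The anti-unitary map $v(\bs x)\mapsto e^{2\pi\im(K+1)x_\alpha/N}\,\overline{v(\bs x)}$ commutes with all $\chi_l$ and replaces $k_\alpha$ by $K+1-k_\alpha$. It thus preserves $\Pi^\alpha_\pm$ and turns $\cos2\pi y$ into $-\cos2\pi y+O(1/N)$. Consequently, the cosine contributes $O(N^{d-1})$.

The remaining constant $\frac12\bar g(\frac12)$ is handled by Lemma~\ref{lem:line}. We sum over $\sigma$ and $\alpha$, let $N\to\infty$, and then let $\varepsilon\to0$. \qed
\end{proof}

The last lemma allows the passage from polynomials to smooth functions. Let $\T_i=\PP\bs L_i\PP|_\cE$. Its eigenvalues are $\bs n(\bs k)\cdot\bs L_i\bs n(\bs k)$, $\bs k\ne\bs0$. Put
$$
D(f)=\tr f(\T)-\sum_i\phi_i\tr f(\T_i).
$$

\begin{lemma}\label{lem:apriori}
$|D(f)|\le C\Lambda\,\|f\|_{C^2[0,\max\Sigma]}$.
\end{lemma}

\begin{proof}
Let $H=\PP\LL\PP$ and $H_i=\PP\bs L_i\PP$ act on all grid fields. The diagonal blocks of a multiplier do not depend on the node, and the contributions of $\cE^\perp$ cancel. Hence $D(f)=\sum_i\tr\chi_i(f(H)-f(H_i))$.

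We use an inequality of Laptev and Safarov~\cite{LS}. If $v$ is a unit eigenvector of $\chi_iH\chi_i$ in the range of $\chi_i$, with eigenvalue $\mu$, then Taylor's formula gives $|(f(H)v,v)-f(\mu)|\le\frac12\|f''\|_\infty\|(H-\mu)v\|^2$. Summing over an orthonormal eigenbasis,
$$
\bigl|\tr\chi_if(H)-\tr\chi_if(\chi_iH\chi_i)\bigr|\le\tfrac12\|f''\|_\infty\|[\chi_i,H]\|_2^2\le C\|f''\|_\infty\|[\chi_i,\PP]\|_2^2 .
$$
The same holds for $H_i$. Finally,
$$
\chi_i(H-H_i)\chi_i=\sum_{j\ne i}(\chi_j\PP\chi_i)^*(\bs L_j-\bs L_i)(\chi_j\PP\chi_i)
$$
has trace norm $O(\Lambda)$ by Lemma~\ref{lem:comm}. It remains to apply the inequality $|\tr f(A)-\tr f(A')|\le\|f'\|_\infty\|A-A'\|_1$ for Hermitian matrices. \qed
\end{proof}

We can now state the main result. For $\bs\eta\in F$, let $\bs n_\pm=\bs n^{\alpha,\pm}(\bs\eta)$ be the directions of the two opposite points on the faces $\xi_\alpha=\pm\frac12$. Define
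$$
M_t=\begin{pmatrix}
\bs n_+\cdot\bigl(t\bs L_i+(1-t)\bs L_j\bigr)\bs n_+&\ \sqrt{t(1-t)}\;\bs n_+\cdot(\bs L_i-\bs L_j)\bs n_-\\[2pt]
\sqrt{t(1-t)}\;\bs n_+\cdot(\bs L_i-\bs L_j)\bs n_-&\ \bs n_-\cdot\bigl((1-t)\bs L_i+t\bs L_j\bigr)\bs n_-
\end{pmatrix}
$$
and
$$
U^{ij}_\alpha(f)=\frac1{4\pi^2}\int_F\int_0^1\frac{\tr\bigl[f(M_t)-tf(M_1)-(1-t)f(M_0)\bigr]}{t(1-t)}\dd t\dd\bs\eta .
$$

\begin{theorem}\label{thm:main}
For resolved microstructures and every $f\in C^2(\mathbb{R})$,
$$
\tr f(\T)=\sum_i\phi_i\sum_{\bs k\ne\bs0}f\bigl(\bs n(\bs k)\cdot\bs L_i\bs n(\bs k)\bigr)+\log N\sum_\alpha\sum_{i\ne j}\nu^{ij}_\alpha\,U^{ij}_\alpha(f)+o(N^{d-1}\log N).
$$
\end{theorem}

\begin{proof}
For constant $f$ the formula is exact. Let $f(\mu)=\mu^m$ with $m\ge1$. Inserting $1=\sum_l\chi_l$ between the factors, we get
\begin{align}
D(f)&=\tr(\LL\PP)^m-\sum_l\tr\chi_l(\bs L_l\PP)^m\nonumber\\
&=\sum_{i_1,\dots,i_m}\tr\Bigl[\prod_{s=1}^m\chi_{i_s}\bs L_{i_s}\PP-\prod_{s=1}^m\chi_{i_s}\bs L_{i_1}\PP\Bigr].\label{eq:expand}
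\end{align}
The terms with all indices equal cancel. Since $D(f)$ is real, writing the other terms in components expresses it as a real linear combination of quantities $W$, with entries of $\bs p$ as symbols.

Apply Lemma~\ref{lem:word} to each of them, and observe that
$$
\sum_\sigma w^{ij}_\sigma(t)\prod_sb_s^{\alpha,\sigma_s}=\tr\prod_sX^{ij}_{i_s}\diag(b_s^{\alpha,+},b_s^{\alpha,-}).
$$
The coefficient of $\nu^{ij}_\alpha\log N$ is therefore the integral, against $\dd t\dd\bs\eta/(4\pi^2t(1-t))$, of the sum~\eqref{eq:expand} with $\chi_l$ replaced by $X^{ij}_l$ and $\PP$ replaced by
$$
\hat P=E_+\otimes\bs p^{\alpha,+}+E_-\otimes\bs p^{\alpha,-}.
$$
Undoing the expansion in $\mathbb{C}^2\otimes\mathbb{C}^d$, this sum equals
$$
\tr(\hat L\hat P)^m-\tr X(t)(\bs L_i\hat P)^m-\tr(1-X(t))(\bs L_j\hat P)^m,
$$
where $\hat L=X(t)\otimes\bs L_i+(1-X(t))\otimes\bs L_j$. The compression of $\hat L$ to the range of $\hat P$ is $M_t$, so the first term is $\tr M_t^m$. With $a_l^\pm=\bs n_\pm\cdot\bs L_l\bs n_\pm$, the two subtracted terms add up to
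$$
t(a_i^+)^m+(1-t)(a_i^-)^m+(1-t)(a_j^+)^m+t(a_j^-)^m=t\tr M_1^m+(1-t)\tr M_0^m .
$$
This proves the theorem for polynomials.

The spectrum of $M_t$ lies in $[0,\max\Sigma]$, and $\|M_t-M_0\|\le C\sqrt t$, $\|M_t-M_1\|\le C\sqrt{1-t}$. Hence $|U^{ij}_\alpha(f)|\le C\|f\|_{C^1[0,\max\Sigma]}$. Together with Lemma~\ref{lem:apriori} and the density of polynomials in $C^2[0,\max\Sigma]$, this gives the general case. \qed
\end{proof}

To show that the second term is really present, we consider two-phase media which satisfy, for large $N$,
\begin{equation}\tag{H}\label{eq:H}
\begin{gathered}
\max\spec\bs L_1<\min\spec\bs L_2,\qquad\phi_1,\phi_2\ge c,\\
\nu_\alpha\ge cN^{d-1}\ \text{ for some $\alpha$ minimizing }(\bs L_2-\bs L_1)_{\alpha\alpha}.
\end{gathered}
\end{equation}
The last condition holds for the inclusions of Remark~\ref{rem:convex}. For isotropic phases it follows from the second one, since averaging~\eqref{eq:shift} over $\bs z$ gives $\nu\ge4\phi_1\phi_2N^{d-1}$.

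\begin{corollary}\label{cor:count}
The number of eigenvalues of $\T$ in a compact interval $\mathcal I$ disjoint from $\Sigma$ is
$$
\log N\sum_\alpha\sum_{i\ne j}\nu^{ij}_\alpha\,U^{ij}_\alpha(1_{\mathcal I})+o(\Lambda).
$$
Under \eqref{eq:H}, this number is of exact order $\Lambda$ for every such interval of positive length between the two phases. Moreover, $\spec\T$ then converges to the whole interval $[\min\Sigma,\max\Sigma]$ in the Hausdorff distance.
\end{corollary}

\begin{proof}
The eigenvalues of $M_0$ and $M_1$ lie in $\Sigma$, so $U^{ij}_\alpha$ is a positive, locally finite measure outside $\Sigma$. It has no atoms there, because for $\mu\notin\Sigma$ the polynomial $t\mapsto\det(M_t-\mu)$ does not vanish at $t=0$. The first claim follows by enclosing $1_{\mathcal I}$ between smooth functions.

Assume \eqref{eq:H}, put $\bs\Delta=\bs L_2-\bs L_1$, and regard $\bs\eta$ as a vector orthogonal to $\bs a_\alpha$. Then $\bs n_+\cdot\bs\Delta\bs n_-$ is a positive multiple of $\bs\eta\cdot\bs\Delta\bs\eta-\frac14\Delta_{\alpha\alpha}$. This is negative at $\bs\eta=\bs0$ and non-negative at $\bs\eta=\frac12\bs a_\beta$, $\beta\ne\alpha$, so it vanishes somewhere in $F$. At that point $M_t$ is diagonal, and its first entry sweeps the whole gap as $t$ varies. By continuity, $M_t$ has an eigenvalue in $\mathcal I$ for a set of $(t,\bs\eta)$ of positive measure. Thus $U^{12}_\alpha(1_{\mathcal I})$ and $U^{21}_\alpha(1_{\mathcal I})$ are positive.

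Finally, $\spec\T\subset[\min\Sigma,\max\Sigma]$, and by the first term in Theorem~\ref{thm:main} every neighborhood of a point of $\Sigma$ contains eigenvalues for large $N$. \qed
\end{proof}

For two isotropic phases $\bs L_i=\ell_i\bs I$, $\ell_1<\ell_2$, we parametrize the gap by
$$
\mu=\tfrac12(\ell_1+\ell_2)+\tfrac12(\ell_2-\ell_1)\,u,\qquad-1\le u\le1 .
$$

\begin{corollary}\label{cor:iso}
For two isotropic phases and $f\in C^2(\mathbb{R})$ with $f(\ell_1)=f(\ell_2)=0$,
$$
\tr f(\T)=\nu\log N\int_{-1}^1f(\mu)\,\varrho_d(u)\dd u+o(\Lambda).
$$
The density depends only on the dimension. With $\tau(\bs\eta)=(4|\bs\eta|^2-1)/(4|\bs\eta|^2+1)$, it is
$$
\varrho_d(u)=\frac{|u|}{\pi^2(1-u^2)}\int_{\{\bs\eta\in F:\,|\tau|<|u|\}}\sqrt{\frac{1-\tau^2}{u^2-\tau^2}}\dd\bs\eta .
$$
It is positive for $0<|u|<1$, and in the plane
\begin{equation}\label{eq:rho2}
\varrho_2(u)=\frac{|u|\arccos|u|}{\pi^2(1-u^2)^{3/2}} .
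\end{equation}
\end{corollary}

\begin{proof}
We have $\bs n_+\cdot\bs n_-=\tau$. Put $v=2t-1$. In the variable $u$, the eigenvalues of $M_t$ are $\pm\sqrt{\tau^2+(1-\tau^2)v^2}$, whatever the direction and type of the bond. For $u,v>0$,
$$
\frac{\dd t}{t(1-t)}=\frac{2\dd v}{1-v^2}=\frac{2u}{1-u^2}\sqrt{\frac{1-\tau^2}{u^2-\tau^2}}\dd u .
$$
Adding the equal contribution of $v<0$ gives $\varrho_d$. Positivity holds because $\tau=0$ at $|\bs\eta|=\frac12$. For $d=2$, the substitution $y=|\tau|$ turns the integral over $\bs\eta$ into
$$
\int_0^{|u|}\frac{\dd y}{(1+y)\sqrt{u^2-y^2}}=\frac{\arccos|u|}{\sqrt{1-u^2}},
$$
which proves~\eqref{eq:rho2}. \qed
\end{proof}

\begin{remark}
Changing the conductivity at $o(\Lambda)$ nodes changes $\T$ by a matrix of rank $o(\Lambda)$. By interlacing, the counts in Corollary~\ref{cor:count} stay the same to leading order. Thus no treatment of the $O(N^{d-1})$ interface voxels, such as the composite voxels of~\cite{KMS}, removes these eigenvalues. For the same reason, it does not matter whether the Nyquist frequencies of an even grid are kept or discarded.
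\end{remark}

\section{Consequences for the Conjugate Gradient method}\label{sec:cg}

In this section we assume \eqref{eq:H}, take $N$ odd so that all matrices are real, and put $\kappa=\max\Sigma/\min\Sigma$. Let the CG method for~\eqref{eq:system} start in $\ee^0+\cE$. By~\cite{VZM}, its error after $m$ steps is $\zz_{(m)}=q_m(\T)\zz_{(0)}$. Here $q_m$ minimizes the energy norm $\|\zz_{(m)}\|_\LL=(\LL\zz_{(m)},\zz_{(m)})^{1/2}$ among the polynomials of degree at most $m$ with $q(0)=1$, and it does not depend on $\lambda$.

We begin with the worst case, in which the gap between the phases turns out to bring no benefit.

\begin{proposition}\label{prop:worst}
Let $C_m$ be the Chebyshev polynomial of degree $m$. For every fixed $m$,
$$
\lim_{N\to\infty}\ \max_{0\ne\zz_{(0)}\in\cE}\frac{\|\zz_{(m)}\|_\LL}{\|\zz_{(0)}\|_\LL}=C_m\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^{-1}.
$$
\end{proposition}

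\begin{proof}
By Greenbaum's theorem~\cite{Greenbaum}, the maximum equals $\min_q\max_{\spec\T}|q|$, with $q$ as above. By Corollary~\ref{cor:count}, the ratio of the maximum norms on $\spec\T$ and on $[\min\Sigma,\max\Sigma]$ tends to one, uniformly over the non-zero polynomials of degree at most $m$. On the interval, the minimum is the stated value. \qed
\end{proof}

For a typical error, the density $\varrho_d$ determines the whole convergence curve. Let the phases be isotropic and put $\omega(\mu)=(1-\mu/\ell_1)(1-\mu/\ell_2)$. Let $\Phi_j(\mu)$ be the orthonormal polynomials for the measure $\mu^2\omega(\mu)^2\varrho_d(u)\dd u$. For $m\ge2$ define
$$
q_m^*(\mu)=\omega(\mu)\frac{\Phi_{m-2}(\mu)}{\Phi_{m-2}(0)},\qquad\gamma_m=\int_{-1}^1\mu\,q_m^*(\mu)^2\varrho_d(u)\dd u .
$$
Neither quantity depends on the microstructure.

\begin{proposition}\label{prop:random}
Let the phases be isotropic and let $\zz_{(0)}$ be a standard Gaussian vector in $\cE$. For every fixed $m\ge2$, in probability as $N\to\infty$,
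$$
q_m\to q_m^*,\qquad\frac{\|\zz_{(m)}\|_\LL^2}{\nu\log N}\to\gamma_m .
$$
As $m\to\infty$, we have $\gamma_m^{1/(2m)}\to(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Moreover, $|q_m^*(\lambda)|$ decays exponentially if $0<\lambda<\ell_1+\ell_2$, and grows exponentially if $\lambda>\ell_1+\ell_2$.
\end{proposition}

\begin{proof}
For a polynomial $f$, the variable $G(f)=(f(\T)\zz_{(0)},\zz_{(0)})$ has mean $\tr f(\T)$ and variance $2\tr f(\T)^2$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:iso}, in probability,
$$
\frac{G(f)}{N^d}-\phi_1f(\ell_1)-\phi_2f(\ell_2)\to0,\qquad\frac{G(\omega f)}{\nu\log N}\to\int_{-1}^1\omega f\varrho_d\dd u .
$$
Write $q=\omega g+a$ with $\deg g\le m-2$ and $\deg a\le1$, and let $|\cdot|$ be a norm on the coefficients. The method minimizes
$$
\frac{G(\mu q^2)}{\nu\log N}=\frac{G(\mu\omega^2g^2)}{\nu\log N}+\frac{2G(\mu\omega ga)}{\nu\log N}+\frac{G(\mu a^2)}{\nu\log N}
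$$
subject to $g(0)+a(0)=1$. The first term converges to the positive-definite form $A(g)=\int\mu\omega^2g^2\varrho_d\dd u$. With probability tending to one, the second term is bounded by $C|g||a|$ and the third is at least $c|a|^2N/\log N$.

Let $g^*$ minimize $A$ subject to $g(0)=1$. Testing with $(g^*,0)$ bounds the minimum by $A(g^*)+o(1)$. Hence the minimizers satisfy $g=O(1)$ and $a\to0$, and consequently $A(g)\le A(g^*)+o(1)$ and $g(0)\to1$. It follows that $g\to g^*$ and that the minimum tends to $A(g^*)$. Variations of $g^*$ by multiples of $\mu$ show that $g^*=\Phi_{m-2}/\Phi_{m-2}(0)$. This proves the first two limits.

The weight defining $\Phi_j$ is integrable and positive almost everywhere on $[-1,1]$. By the Erd\H{o}s--Tur\'an criterion, see~\cite[Chapters 3 and 4]{ST}, this implies
$$
|\Phi_j(\mu)|^{1/j}\to|u|+\sqrt{u^2-1}\quad\text{for real }|u|>1,\qquad\max_{|u|\le1}|\Phi_j(\mu)|^{1/j}\to1 .
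$$
At $\mu=0$ we have $|u|=(\kappa+1)/(\kappa-1)$, and the first limit equals $(\sqrt\kappa+1)/(\sqrt\kappa-1)$. The remaining claims follow, because $\ell_2^{-1}\le\gamma_m\Phi_{m-2}(0)^2\le\ell_1^{-1}$, and because $|u|$ is smaller at $\mu=\lambda$ than at $\mu=0$ exactly when $0<\lambda<\ell_1+\ell_2$. \qed
\end{proof}

Since $\|\zz_{(0)}\|_\LL^2$ is of order $N^d$, the first two steps reduce such an error by a factor of order $\sqrt{\log N/N}$. The later steps follow the universal curve $\gamma_m$. The last claim of the proposition shows where the reference medium, which has no effect on compatible iterates, enters again.

\begin{corollary}\label{cor:stab}
In the setting of Proposition~\ref{prop:random}, add $\delta\mathsf{w}$ to the initial vector, where $\mathsf{w}$ is an arbitrary real field. With probability tending to one, the $m$-th CG iterate for~\eqref{eq:system} satisfies
$$
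(\II-\PP)\ee_{(m)}=\ee^0+\delta\,q_m(\lambda)\,(\II-\PP)\mathsf{w}+o(\delta)\qquad\text{as }\delta\to0 .
$$
Thus, in the order of limits $\delta\to0$, $N\to\infty$, $m\to\infty$, an incompatible perturbation is damped exponentially if $\lambda<\ell_1+\ell_2$ and amplified exponentially if $\lambda>\ell_1+\ell_2$.
\end{corollary}

\begin{proof}
As $\gamma_m>0$, with probability tending to one the unperturbed iteration does not terminate within $m$ steps. The coefficients of the recurrences then depend continuously on $\delta$ near zero. The $m$-th error is therefore $\tilde q_\delta(\II+\BB)$ applied to the initial error, with polynomials $\tilde q_\delta(y)\to q_m(\lambda y)$ as $\delta\to0$. Since $(\II-\PP)(\II+\BB)=\II-\PP$ and $(\II-\PP)\ee=\ee^0$, the incompatible part of the error is multiplied by $\tilde q_\delta(1)$. \qed
\end{proof}

\section{Examples}\label{sec:example}

Consider first the test problem of~\cite{VZM}. A ball of radius $R=(3/(16\pi))^{1/3}$ and conductivity $\rho\bs I$ is embedded in an anisotropic phase with principal conductivities $0.8$, $0.8$ and $1.4$. By Remark~\ref{rem:convex}, the microstructure is resolved and $\nu_\alpha\sim2\pi R^2N^2$ for each $\alpha$. For $\rho>1.4$, condition \eqref{eq:H} holds. Every compact subinterval of $(1.4,\rho)$ of positive length then contains a number of eigenvalues of exact order $N^2\log N$, and the spectrum fills $[0.8,\rho]$. On odd grids, the Chebyshev bound with $\kappa=\rho/0.8$ is asymptotically attained in the worst case, although the interface is analytic.

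For two isotropic phases in the plane, the count is elementary. By~\eqref{eq:rho2}, the number of eigenvalues with $|u|\le u_0<1$ is
$$
\frac2{\pi^2}\left(\operatorname{artanh}u_0+\frac{\arccos u_0}{\sqrt{1-u_0^2}}-\frac\pi2\right)\nu\log N+o(N\log N).
$$
For the middle half of the gap, $u_0=\frac12$, the coefficient of $\nu\log N$ is about $0.038$. A disk of radius $R$ and an axis-parallel square of side $2R$ both have $\nu\sim8RN$. Their eigenvalue counts thus agree to leading order, even though only one of the interfaces has corners. Note also that $\varrho_2$ vanishes at the midpoint of the gap, which is the only place where the interface eigenvalues of the continuous problem for the disk accumulate.

\section{Conclusions}\label{sec:concl}

We have obtained a two-term trace formula for the Moulinec--Suquet matrix of a multi-phase medium with resolved interfaces. Its main consequences are the following.

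\begin{enumerate}
\item The jump of the projection $\PP$ at the Nyquist frequencies creates eigenvalues between the conductivities of the phases. Under \eqref{eq:H}, they fill the whole gap and their number is of order $N^{d-1}\log N$.
\item The geometry enters the second term only through the numbers of interface bonds. For two isotropic phases the limiting density is universal, and under \eqref{eq:H} so is the CG convergence curve for a white-noise initial error.
\item In that case the reference conductivity, which has no influence on compatible iterates, determines their linear stability. The threshold is $\ell_1+\ell_2$, so the customary choice $\frac12(\ell_1+\ell_2)$ is on the stable side.
\end{enumerate}

Two questions remain open. We have not quantified the remainder in Theorem~\ref{thm:main}, so the leading term need not be accurate on practical grids. Also, our results on the CG method concern worst-case and white-noise errors. For the particular initial vector $\ee^0$, one would have to find the weights which this vector gives to the interface eigenvalues.

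\end{document}
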